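# DIFFERENTIAL INCLUSIONS WITH OPEN REACHABLE SETS AND THE LIMITS OF THE NORMALITY CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palladino and Vinter proved that a local gap between an optimal control problem and its relaxation forces abnormality of the Hamiltonian inclusion. We construct a bounded, autonomous, Lipschitz differential inclusion in the plane for which their criterion loses nothing. For every horizon and every closed endpoint constraint, its feasible ordinary trajectories and its normal feasible relaxed trajectories have the same uniform closure. Its reachable sets are open at every positive time, and no ordinary trajectory is time optimal on any interval. The vector fields generating it can be taken in $C^{1,\omega}$, for any modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$. This regularity is sharp. For a compact family of fields bounded in $C^{1,1}$, in any dimension, we show that the free endpoint problem with linear cost and horizon $T$ has an ordinary solution for all initial states and cost vectors in a given ball, apart from a set of measure $O(T)$. Reachable sets are then not open for small $T$. If horizons are bounded away from zero, finitely many analytic fields suffice to make them open.

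**Key words.** relaxation, infimum gap, normality, differential inclusions, reachable sets

**AMS subject classifications.** 49J21, 49J45, 49K21, 93B03

## 1. Introduction

Fix a horizon $T>0$, a continuous function $g:\mathbb R^n\times\mathbb R^n\to\mathbb R$, a closed set $C\subset\mathbb R^n\times\mathbb R^n$, and a bounded Lipschitz multifunction $F$ with nonempty compact values. We study the problem

$$
(P)\quad\begin{cases}\text{minimize } g(x(0),x(T))\\ \text{over absolutely continuous } x(\cdot):[0,T]\to\mathbb R^n\text{ such that}\\ \dot x(t)\in F(x(t))\ \text{ a.e.},\\ (x(0),x(T))\in C.\end{cases}
$$

Solutions of $\dot x\in F(x)$ are *ordinary trajectories*, and solutions of $\dot x\in\operatorname{co}F(x)$ are *relaxed trajectories*. Either kind is *feasible* if its endpoint pair lies in $C$. A *strong local minimizer* is a local minimizer for the uniform norm. Admitting relaxed trajectories gives the relaxed problem $(R)$.

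Let $\mathcal R_T$ be the set of endpoint pairs of ordinary trajectories on $[0,T]$. By the relaxation theorem [15, section 2.7], its closure is the corresponding set for relaxed trajectories. An *infimum gap*, $\inf(R)<\inf(P)$, is therefore caused by points of $\overline{\mathcal R}_T\setminus\mathcal R_T$.

The standard test for excluding a gap involves the Hamiltonian $H(x,p)=\max_{v\in F(x)}p\cdot v$. A *costate* of a relaxed trajectory $x(\cdot)$ is a nonzero absolutely continuous solution $p(\cdot)$ of Clarke's inclusion

$$
(-\dot p,\dot x)\in\operatorname{co}\partial H(x,p)\quad\text{a.e.}\tag{1.1}
$$

A feasible relaxed trajectory is *normal* if it has no costate with $(p(0),-p(T))\in N_C(x(0),x(T))$. Extending work of Warga [16, 17], Palladino and Vinter proved the following.

**Normality criterion** [14, Thm. 2.2(b)]. *Every normal feasible relaxed trajectory is a uniform limit of feasible ordinary trajectories.*

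This is their "Type B" relation with $g\equiv0$ and $\inf\emptyset=+\infty$, and it implies that relation for every continuous $g$. By a limiting argument they also obtain a "Type A" relation: a strong local minimizer for $(P)$ which is not one for $(R)$ is abnormal.

Let $(N)$ be the problem of minimizing $g$ over normal feasible relaxed trajectories. The criterion gives

$$
\inf(R)\le\inf(P)\le\inf(N).\tag{1.2}
$$

We ask how much room for improvement is left in the second inequality. Call the criterion *exact* for $F$ at horizon $T$ if $\inf(P)=\inf(N)$ for all $g$ and $C$.

One might expect that it is never exact. A relaxed trajectory which maximizes a nonzero linear function of $x(T)$, with $x(0)$ fixed, has a costate. Taking $C$ to be a single point, we see that exactness forbids every such maximizer to be ordinary. This must hold for all initial states and all directions, although $F(x)$ contains every extreme point of $\operatorname{co}F(x)$. Exactness is thus impossible for convex valued $F$, and for systems linear in the state [12].

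We show that the answer changes at $C^{1,1}$ regularity.

*Below $C^{1,1}$.* For every modulus $\omega$ with $\omega(r)/r\to\infty$, there is a planar system of class $C^{1,\omega}$ for which the criterion is exact at every horizon. Every set $\mathcal R_T$ is open (Theorems 2.1 and 2.2).

*At $C^{1,1}$.* For systems bounded in $C^{1,1}$ and short horizons, most linear costs have ordinary optimizers, so the criterion is not exact (Theorem 4.1). The restriction to short horizons is needed even for finitely many analytic fields (Theorem 4.2).

Earlier examples exhibit a gap, or a failure of the bang-bang property, for particular endpoint data; see [17], [14, section 3], [3], and, for state constraints, [1]. The normality criterion has been extended to other enlargements of the control set and to sharper notions of abnormality [7, 10, 11, 13]. Examples in [11] show, in the impulsive setting, that it can fail to detect the absence of a gap. Existence without convexity has been proved under linearity [12], a concavity condition [3], and a Palais–Smale condition [6]. I know of no earlier compact valued Lipschitz inclusion with open reachable sets, and of no earlier estimate like Theorem 4.1, which assumes only regularity.

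Several tools are borrowed. Comparing travel times by Green's formula and a "clock form" is a classical planar technique, going back to Miele, and our sliding arcs are the turnpikes of that theory [2]. Theorem 4.1 uses the contact set argument behind the Alexandrov–Bakelman–Pucci estimate [4], together with an exchange of subarcs in the spirit of Mather [9].

We write $B$ for the closed unit ball, $\partial$ for the limiting subdifferential, and $N_C$ for the limiting normal cone. The derivative of a function $h$ along a field $a$ is $ah$. The $C^k$ and $C^{1,1}$ norms are taken over the whole space. For a nondecreasing function $\omega:(0,1]\to(0,\infty)$, put

$$
\|f\|_{1,\omega}=\|f\|_{C^1}+\sup_{0<|x-y|\le1}\frac{|Df(x)-Df(y)|}{\omega(|x-y|)}.
$$

"Periodic" means $\mathbb Z^2$-periodic.

## 2. Exactness of the normality criterion

We refer to the following hypotheses.

**(H1)** $F(x)=\{f(x):f\in\mathcal F\}$, where $\mathcal F$ is a nonempty set of vector fields, bounded in $C^1$ and compact for $C^1$ convergence on compact sets.

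**(H2)** $\frac12B\subset\operatorname{co}F(x)$ for all $x$.

A set $\mathcal F$ as in (H1) is called a *system*. The associated multifunction satisfies the hypotheses of [14]. By the formula for the generalized gradient of a maximum [5, section 2.8], (1.1) becomes

$$
(-\dot p,\dot x)\in\operatorname{co}\{(Df(x)^{\mathsf T}p,\ f(x)):\ f\in\mathcal F,\ p\cdot f(x)=H(x,p)\}.\tag{2.1}
$$

Hence a costate never vanishes, and it satisfies the maximum condition $p\cdot\dot x=H(x,p)$ a.e.

Let $T^*(x_0,x_1)$ be the least time in which a relaxed trajectory can go from $x_0$ to $x_1$. This function is finite and Lipschitz whenever the sets $\operatorname{co}F(x)$ contain a fixed ball about the origin. A relaxed trajectory on $[0,\ell]$, with $\ell>0$, is a *geodesic* if $T^*(x(0),x(\ell))=\ell$. Subarcs of geodesics are geodesics. By the maximum principle for minimum time problems [15], every geodesic has a costate.

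**THEOREM 2.1.** *Suppose that $\omega(r)/r\to\infty$ as $r\downarrow0$, and let $\epsilon>0$. There is a periodic system $\mathcal F$ on $\mathbb R^2$, compact in $C^{1,\omega}$ and satisfying (H2), such that*

(i) *each $f\in\mathcal F$ is within $\epsilon$, in $C^{1,\omega}$, of one of the four constant fields $(\pm1,\pm1)$;*

(ii) *no geodesic, however short, is an ordinary trajectory.*

**THEOREM 2.2.** *For the system of Theorem 2.1, the following hold for every $T>0$, every closed $C$, and every continuous $g$.*

(a) *$\mathcal R_T=\{T^*<T\}$ and $\overline{\mathcal R}_T=\{T^*\le T\}$. In particular, $\mathcal R_T$ is open.*

(b) *The feasible ordinary trajectories and the normal feasible relaxed trajectories have the same uniform closure. In particular, $\inf(P)=\inf(N)$.*

(c) *If $\bar x(\cdot)$ is a strong local minimizer for $(P)$, then $(\bar x(0),\bar x(T))$ is a local minimizer of $g$ on the whole set $C$.*

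**COROLLARY 2.3.** *There is a locally Lipschitz Lagrangian $L:\mathbb R^2\times\mathbb R^2\to\mathbb R$, bounded above and below by positive multiples of $|v|^2$, with the following property. For every $T>0$ and all $x_0\ne x_1$, the action $\int_0^TL(x,\dot x)\,dt$ has no minimizer among absolutely continuous arcs from $x_0$ to $x_1$.*

These results are proved in section 5.

*Comments.*

(1) By part (b), no sufficient condition for approximability by feasible ordinary trajectories, of whatever order, can certify for this system a trajectory outside the closure of those certified by [14].

(2) Every boundary point of $\mathcal R_T$ produces a gap. If $T^*(x_0,x_1)=T$, take $C=\{(x_0,x_0),(x_0,x_1)\}$ and $g(y_0,y_1)=-|y_1-y_0|$. Then $\inf(R)<0=\inf(P)$. Yet by part (c) every strong local minimizer is also a relaxed one, so the situation of the Type A relation never arises.

(3) The proofs in [14] produce ordinary minimizers by Stegall's principle, adding a small term $\int\beta(t)\cdot\dot x\,dt$ to the cost. Part (c) shows that no modification of $g$ and $C$ can replace this term, unless it makes the dynamics locally irrelevant.

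(4) The choice $\omega(r)=r\log(e/r)$ gives one system of class $C^{1,\alpha}$ for all $\alpha<1$. The dimension is the least possible: when $n=1$, solutions of $\dot x=\max F(x)$ reach the boundary of the reachable set.

## 3. An example

The construction rests on a scalar variational problem. A weak constant force makes the velocity of a minimizer drift upward. As it passes certain half-integers, the minimizer is caught in a moving well and must travel with it for a positive time.

Take $\kappa\in(0,\frac1{16})$ and a positive integer $M$. For integers $j$, put $c_j=2\lfloor j/2\rfloor+\frac12$ and

$$
V_j(\tau,\xi)=-\tfrac1{16}\cos(\xi-c_j\tau)\quad(|j|<M),\qquad V_{\pm M}=0.
$$

Define

$$
\Lambda(\tau,\xi,j)=\tfrac12j^2-\kappa\tau j+V_j(\tau,\xi),\qquad |j|\le M,
$$

and extend $\Lambda(\tau,\xi,\cdot)$ to $[-M,M]$ by affine interpolation between consecutive integers. Put $W(z)=\kappa z-\frac1{16}\cos z$.

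**Claim 3.1.** *There are constants $\kappa,S>0$, independent of $M$, with the following property. Let $\xi(\cdot)$ minimize $\int\Lambda(\tau,\xi,\xi')\,d\tau$ on an interval of length $2S$, among $M$-Lipschitz arcs with the same endpoints. Suppose its mean slope $\bar v$ satisfies $|\bar v|\le M-\kappa S-3$. Then, on some interval of positive length,*

$$
\xi(\tau)=(j+\tfrac12)\tau+z,
$$

*where $j$ is even, $|j|,|j+1|<M$, and $W'(z)=0<W''(z)$.*

*Proof.* The constant $\kappa$ is chosen at the end, independently of $S$. Given $\kappa$, take $S$ with $\frac12\kappa S^2-3S>2\pi$.

Integration by parts replaces $-\kappa\tau\xi'$ by $\kappa\xi$. The integrand then differs from $\frac12(\xi')^2+\kappa\xi$ by at most $\frac14$. The parabola $\xi_0$ with $\xi_0''=\kappa$ and the same endpoints as $\xi$ is an admissible competitor, so

$$
\tfrac12\int|\xi'-\xi_0'|^2\,d\tau\le S.
$$

Thus $|\xi-\xi_0|\le2S$ at the midpoint. Choose $c\in2\mathbb Z+\frac12$ with $|c-\bar v|\le1$, and put $\zeta=\xi-c\tau$. The endpoint values of $\zeta$ differ by at most $2S$. By the choice of $S$, both exceed the midpoint value by more than $2\pi$.

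Discard terms whose integrals depend only on the endpoints. At the node $\xi'=j$, the integrand becomes $\frac12((\zeta')^2-\frac14)+\kappa\zeta+V_j$. Its interpolant $\tilde\Lambda$ satisfies

$$
\tilde\Lambda\ge W(\zeta)+\tfrac12(|\zeta'|-\tfrac12)^+,\qquad \tilde\Lambda=W(\zeta)\ \text{ if }|\zeta'|\le\tfrac12.\tag{3.1}
$$

It suffices to check this at the nodes, using $|V_j-V_k|\le\frac18$.

Let $z$ be the largest local minimizer of $W$ not exceeding $\min\zeta$, and put $z_+=z+2\pi$. Then $W(z_+)=W(z)+2\pi\kappa$. There is $\gamma\in(0,2\pi)$ such that $W$ increases strictly on $[z,z+\gamma]$ to the value $W(z_+)$, and $W>W(z_+)$ on $(z+\gamma,z_+)$. Moreover,

$$
A_\kappa:=\int_{z+\gamma}^{z_+}(W(u)-W(z_+))\,du\longrightarrow\frac\pi8\qquad\text{as }\kappa\downarrow0.
$$

Let $I$ be a component of $\{\zeta<z_+\}$ containing a minimum point of $\zeta$. Then $\zeta=z_+$ at both ends of $I$, so the constant $z_+$ is a competitor on $I$. By (3.1), this competitor is strictly better unless $\zeta$ takes the value $z+\gamma$ in $I$. Let $\tau_1$ and $\tau_2$ be the first and last times in $I$ at which it does.

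On $I\setminus[\tau_1,\tau_2]$, the quantity $E=W(\zeta)-W(z_+)$ lies in $[0,\frac18]$. Hence (3.1) gives $\tilde\Lambda-W(z_+)\ge2E|\zeta'|$ there. On $[\tau_1,\tau_2]$ we have $\tilde\Lambda-W(z_+)\ge-2\pi\kappa$. Comparison with the constant yields

$$
0\ge4A_\kappa-2\pi\kappa(\tau_2-\tau_1).
$$

Fix $\kappa$ so small that this forces $\tau_2-\tau_1>8\pi>4\gamma$.

On $[\tau_1,\tau_2]$ define

$$
\psi(\tau)=\max\{z,\ z+\gamma-\tfrac12\min(\tau-\tau_1,\tau_2-\tau)\}.
$$

We have $|\psi'|\le\frac12$, and $W(\zeta)>W(\psi)$ wherever $\zeta>\psi$. By (3.1), the competitor $\min(\zeta,\psi)$ is strictly better unless $\zeta\le\psi$. Since $\zeta\ge z$, it follows that $\zeta=z$ on $[\tau_1+2\gamma,\tau_2-2\gamma]$. Take $j=c-\frac12$. $\square$

## 4. Dynamics with Lipschitz derivatives

The condition on $\omega$ in Theorem 2.1 cannot be dropped.

**THEOREM 4.1.** *Let $\mathcal F$ be a system on $\mathbb R^n$ with $\|f\|_{C^{1,1}}\le K$ for all $f\in\mathcal F$, and let $R>0$. There is a constant $K_0=K_0(n,K,R)$ with the following property. For every $T>0$ and all $(x_0,q)\in RB\subset\mathbb R^{2n}$ outside a set of measure at most $K_0T$, the problem*

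$$
\text{maximize } q\cdot x(T)\ \text{ over relaxed trajectories with } x(0)=x_0\tag{4.1}
$$

*has exactly one solution, and this solution is ordinary. Consequently, for all sufficiently small $T$, the set $\mathcal R_T$ is not open and the normality criterion is not exact.*

By contrast, for the system of Theorem 2.1, problem (4.1) has no ordinary solution for any $T>0$, any $x_0$, and any $q\neq0$.

Further smoothness does not extend the last assertion of Theorem 4.1 to all horizons.

**THEOREM 4.2.** *For every $\ell>0$ there is a finite system of trigonometric polynomial fields on $\mathbb R^2$, satisfying (H2), such that $\mathcal R_T$ is open and the normality criterion is exact for every $T\ge\ell$.*

## 5. Proof of the theorems

We start from a square of velocities and repeatedly replace each vertex by a short convex chain of vertices carrying the example of section 3. Until Theorem 2.1 has been proved, all systems are planar and periodic, and $\omega$ is as in that theorem.

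We use two elementary facts. The $C^2$ norm dominates a multiple of $\|\cdot\|_{1,\omega}$. Also,

$$
\|u_k\|_{C^1}\to0\ \text{ and }\ \sup_k\|u_k\|_{C^2}<\infty\quad\Longrightarrow\quad\|u_k\|_{1,\omega}\to0.\tag{5.1}
$$

For (5.1), use the $C^2$ bound and $r/\omega(r)\to0$ at small distances, and the $C^1$ bound at all other distances.

An *edge* of a system $\mathcal F$ is a pair of $C^2$ fields $a,b\in\mathcal F$, linearly independent everywhere, such that the 1-form $\theta$ defined by $\theta(a)=\theta(b)=1$ satisfies $\theta(f)\le1$ for all $f\in\mathcal F$. Write $d\theta=h\,dx_1\wedge dx_2$. Every relaxed trajectory takes time at least $\int\theta$. A curve whose tangents are positive combinations of $a$ and $b$ can be traversed in time exactly $\int\theta$.

A *sliding arc* is a subarc of a relaxed trajectory, of positive duration, along which

$$
h=0,\qquad(ah)(bh)<0,\qquad\theta(\dot x)=1\ \text{ a.e.}
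$$

for some edge. Its velocity is then

$$
v=\frac{(bh)\,a-(ah)\,b}{bh-ah},\tag{5.2}
$$

which lies strictly between $a$ and $b$.

A *polygonal system* $\mathcal P$ is a finite cyclic list of smooth fields $f_i$, with nowhere vanishing first components, whose values at each point are the consecutive vertices of a convex polygon with $0$ in its interior. The last condition is equivalent to the following: consecutive fields $f_i,f_{i+1}$ are independent, and their form $\theta_i$ satisfies $\theta_i(f_j)<1$ for $j\ne i,i+1$. The edges of $\mathcal P$ are its consecutive pairs.

A system $\mathcal F$ is an *$\epsilon$-refinement* of $\mathcal P$ if

- **(R1)** each $f\in\mathcal F$ is within $\epsilon$ of some $f_i$ in $C^{1,\omega}$;
- **(R2)** for each $i$, $\mathcal F$ has an edge whose two fields are within $\epsilon$ of $f_i$ and $f_{i+1}$, respectively, in $C^2$.

An $\epsilon'$-refinement of a polygonal $\epsilon$-refinement is an $(\epsilon+\epsilon')$-refinement. A sufficiently $C^2$-small smooth perturbation of $\mathcal P$ is a polygonal $\epsilon$-refinement.

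The first lemma shows that sliding survives refinement.

**LEMMA 5.1.** *Let $\mathcal F_k$ be $\epsilon_k$-refinements of a polygonal system $\mathcal P$, with $\epsilon_k\to0$. Let $x_k$ be geodesics of $\mathcal F_k$ on $[0,\ell]$, with $x_k(0)\in[0,1]^2$ and with costates normalized by $|p_k(0)|=1$.*

(a) *Along a subsequence, $(x_k,p_k)\to(x,p)$ uniformly, where $x$ is a geodesic of $\mathcal P$ with costate $p$.*

(b) *If $x$ has a sliding arc, then, for large $k$ in this subsequence, $x_k$ has a sliding arc and is not ordinary.*

*Proof.* (a) The pairs $(x_k,p_k)$ are uniformly bounded and Lipschitz, so a subsequence converges uniformly, with weakly convergent derivatives. The Hamiltonians $H_k$ converge to $H$ locally uniformly. By (R1), for each $t$ the right side of (2.1) for $\mathcal F_k$ at $(x_k(t),p_k(t))$ eventually lies in any neighborhood of the right side for $\mathcal P$ at $(x(t),p(t))$. The latter set is convex, so Mazur's lemma shows that $(x,p)$ satisfies (2.1).

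The relaxed velocity sets of $\mathcal F_k$ contain $1-o(1)$ times those of $\mathcal P$. Hence $\ell\le(1+o(1))T^*(x_k(0),x_k(\ell))$, where $T^*$ refers to $\mathcal P$. So $x$ is a geodesic.

(b) Let $a,b,\theta,h$ belong to the sliding arc, and let $a_k,b_k,\theta_k,h_k$ be supplied by (R2). Then $h_k\to h$ in $C^1$. Take an interior point $x_*=x(t_*)$ of the arc, and put $r(x)=\theta(x_*)\cdot(x-x_*)$. Since $ah\ne bh$, the differentials $dr$ and $dh$ are independent at $x_*$. Thus, for large $k$, the functions $(r,y)=(r,h_k)$ are $C^1$ coordinates on a fixed neighborhood of $x_*$.

Shrink this neighborhood. The fields $a_k,b_k$ then have positive $r$ components, and their slopes $dy/dr$ have opposite signs and magnitudes exceeding some $c_0>0$. Every graph $y=\psi(r)$ with $|\psi'|\le c_0$ can therefore be traversed in time $\int_\psi\theta_k$.

By the maximum condition, $p(t_*)$ is a positive multiple of $\theta(x_*)$. Also, $p_k\cdot\dot x_k=H_k(x_k,p_k)$ is bounded below by a positive constant. It follows that $r(x_k(t))$ increases at a uniformly positive rate near $t_*$. So, for a fixed small $\rho$, the arc $x_k$ contains a Lipschitz graph $y=\phi_k(r)$, $|r|\le\rho$, and $\phi_k\to0$ uniformly.

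We have $d\theta_k=y\,m_k\,dy\wedge dr$, where $m_k$ is continuous, nonzero, and of the same sign as its limit $m$. For two graphs with common endpoints, Green's formula gives

$$
\int_\phi\theta_k-\int_\psi\theta_k=\int\!\!\int_{\psi(r)}^{\phi(r)}y\,m_k(r,y)\,dy\,dr.\tag{5.3}
$$

The same formula holds for $\mathcal P$. If $m$ were negative, a small bump would be faster than the sliding arc of $x$, contrary to (a). So $m_k>0$.

Put $\psi(r)=c_0(|r|-\rho/2)^+$. For large $k$, we have $|\phi_k|<\psi$ at $r=\pm\rho$. On any component of $\{|\phi_k|>\psi\}$, replacing $\phi_k$ by whichever of $\pm\psi$ has the same sign would strictly reduce the travel time, by (5.3). There is therefore no such component, and $\phi_k=0$ for $|r|\le\rho/2$. Optimality gives $\theta_k(\dot x_k)=1$ a.e. on this piece, so it is a sliding arc.

By (5.2), its velocity stays at a distance from the vertices of $\mathcal P$ that is bounded below independently of $k$. By (R1), it is not ordinary for large $k$. $\square$

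**LEMMA 5.2.** *Every polygonal system can be approximated in $C^2$ by polygonal systems with the following property: if a relaxed trajectory $x$ has a costate which is a positive multiple of one form $\theta_i(x)$ throughout an interval, then $x$ has a sliding arc.*

*Proof.* We first arrange that, for every edge $(a,b)$, none of the three maps

$$
(h,ah,bh),\qquad(h,ah,a^2h),\qquad(h,bh,b^2h)\tag{5.4}
$$

takes the value $0\in\mathbb R^3$.

Each is a function of the 3-jet of $(a,b)$, and we check that it is a submersion. Replace $b$ by $e^\varphi b$, where $\varphi=O(|x-x_0|^{m+1})$. This changes $h$ by

$$
-\frac{a\varphi}{\det(a,b)}+O(|x-x_0|^{m+1}).
$$

Since $a\neq0$, the leading term can be any homogeneous polynomial of degree $m$. Taking $m=0,1,2$ gives triangular families of variations spanning $\mathbb R^3$. The three zero sets thus have codimension three in the jet space. By Thom's jet transversality theorem [8], a dense set of lists of fields on the two-dimensional torus has jets avoiding them.

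Now let $p$ be a positive multiple of the form $\theta$ of an edge $(a,b)$ on an interval. By (2.1), for some $\mu(t)\in[0,1]$,

$$
\dot x=\mu a+(1-\mu)b,\qquad-\dot p=(\mu Da+(1-\mu)Db)^{\mathsf T}p.
$$

Differentiating $p\cdot(a-b)=0$ gives $p\cdot[a,b]=0$. Since $d\theta(a,b)=-\theta([a,b])$, we have $h=0$ along the arc. Hence $\mu\,ah+(1-\mu)\,bh=0$ a.e.

Suppose $ah=0$ on a subinterval. Then $bh\ne0$ there by (5.4), so $\mu=1$ a.e. and $a^2h=0$, contrary to (5.4). Likewise $bh$ cannot vanish on a subinterval. So on some subinterval both are nonzero, and they must have opposite signs. $\square$

For each vertex $f_i$ of a polygonal system, define the field $e_i$ by $\theta_{i-1}(e_i)=-1$ and $\theta_i(e_i)=1$. A nonzero covector $p$ is either a positive multiple of some $\theta_i$, or satisfies $|p\cdot e_i|<p\cdot f_i$ for some $i$. The next lemma deals with the second case.

**LEMMA 5.3.** *Let $\mathcal P$ be polygonal and $0<\delta<\frac14$. There is a polygonal $\delta$-refinement with the following property. If one of its geodesics has a costate satisfying, for some $i$,*

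$$
|p\cdot e_i(x)|\le(1-3\delta)\,p\cdot f_i(x)\tag{5.5}
$$

*on an interval of length $\delta$, then that geodesic has a sliding arc.*

*Proof.* We work on the torus and carry out the following construction for each vertex. Write $f=f_i$ and $e=e_i$.

*Step 1: coordinates.* The first component of $f$ never vanishes. We can therefore choose a finite union $Z$ of circles $\{x_1=\text{const}\}$ which meets every integral arc of $f$ of duration $\delta/2$. For small $\rho<\delta/4$, the flow of $f$ identifies $(-2\rho,2\rho)\times Z$ with a neighborhood of $Z$.

Transport $(1+\delta)e|_Z$ by this flow, and patch the result with $(1+\delta)e$ by a cutoff. We obtain a smooth field $\hat e$ which commutes with $f$ on $(-\rho,\rho)\times Z$, and which tends uniformly to $(1+\delta)e$ as $\rho\downarrow0$. Fix $\rho$ so small that

$$
\theta_{i-1}(\hat e)<-1,\qquad\theta_i(\hat e)>1,\qquad\text{(5.5) implies }|p\cdot\hat e|\le(1-\delta)\,p\cdot f.\tag{5.6}
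$$

In particular, $f$ and $\hat e$ are independent.

Cover each circle of $Z$ by two proper open arcs $J_1,J_2$. The boxes $(-\rho,0)\times J_1$ and $(0,\rho)\times J_2$ are pairwise disjoint. Each carries coordinates $(\alpha,\beta)$ in which $f=\partial_\alpha$ and $\hat e=\partial_\beta$.

Choose a smooth function $\chi$ with values in $[0,1]$, compactly supported in the union of the boxes, such that for each $z\in Z$ we have $\chi=1$ near at least one of the points $(\pm\rho/2,z)$. By compactness there is $\eta>0$ such that one of these two points is always the center of an $(\alpha,\beta)$-square of half-side $4S\eta$ on which $\chi=1$. Here $S$ is as in Claim 3.1. Call such squares *good*. Every integral arc of $f$ of duration $\delta$ crosses a good square along its center line.

*Step 2: the new vertices.* We choose $s>0$ small, and then an integer $M$ large. Put $\sigma=1/M$. In each box, set

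$$
\tau=\frac\alpha\eta,\qquad\xi=\frac\beta{s\sigma\eta}.
$$

Replace $f$ by the fields

$$
f^j=\frac{f+s\sigma j\,\hat e}{1+sL_j},\qquad L_j=\sigma^2\Big[\tfrac12j^2+\chi\cdot\big(V_j(\tau,\xi)-\kappa\tau j\big)\Big],\qquad -M\le j\le M.\tag{5.7}
$$

Without the term containing $\chi$, these fields would be within $O(s)$ of $f$ in $C^2$. For fixed $s$, the first and second derivatives of the phases $\xi-c_j\tau$ are $O(1/\sigma)$. The term containing $\chi$ therefore changes $f^j$ by $O(\sigma)$ in $C^1$ and by $O(1)$ in $C^2$, uniformly in $j$. For $j=\pm M$ the change is $O(\sigma)$ in $C^2$, because $V_{\pm M}=0$.

In view of (5.1), we can thus ensure that every $f^j$ is within $\delta$ of $f$ in $C^{1,\omega}$, and that $f^{\pm M}$ are within $\delta$ of $f$ in $C^2$. We can also ensure that $|L_j|\le1$, so that $f^j=f+O(s)$ uniformly.

We next check that the new list is polygonal. For a covector $\vartheta$,

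$$
\vartheta(f^j)\le1\iff\frac{\vartheta(f)-1}{s}+\sigma j\,\vartheta(\hat e)\le L_j,\tag{5.8}
$$

and the cases of equality correspond. The slopes $q_j=(L_{j+1}-L_j)/\sigma$ satisfy

$$
q_j=\sigma j+O(\sigma),\qquad q_j-q_{j-1}\ge\tfrac34\sigma.
$$

The form $\theta^j$ of the pair $(f^j,f^{j+1})$ has

$$
\theta^j(f)=1+O(s),\qquad\theta^j(\hat e)=q_j.\tag{5.9}
$$

By (5.8) and strict convexity of $j\mapsto L_j$, this form is less than $1$ on the other fields of the same chain. By (5.6) and (5.9), it is within $O(s+\sigma)$ of a convex combination of $\theta_{i-1}$ and $\theta_i$ whose weights are bounded away from zero. It is therefore less than $1$ on all other chains.

The form $\vartheta$ of the connecting pair $(f_i^M,f_{i+1}^{-M})$ is $\theta_i+O(s)$. By (5.6), $\vartheta(\hat e_i)$ exceeds all slopes of the $i$th chain, and $\vartheta(\hat e_{i+1})$ is below all slopes of the next chain. By (5.8), $\vartheta<1$ on the remaining fields of these two chains. The same holds on the other chains by closeness to $\theta_i$.

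The new list is thus polygonal, and the connecting pairs supply (R2).

*Step 3: sliding.* Consider a geodesic satisfying (5.5) on an interval of length $\delta$. By (5.6), (5.9), and the maximum condition, its velocity lies on edges joining fields $f^j$ with $\sigma|j|\le1-\delta/2$. In particular $\dot x=f(x)+O(s)$, so $x$ stays within $O(s)$ of an integral arc of $f$.

For small $s$, the geodesic therefore contains a graph $\beta(\alpha)$ over the middle interval of length $2S\eta$ of a good square. This graph lies within $O(s)$ of the center line and satisfies $|d\beta/d\alpha|\le s(1-\delta/2)$. All graphs with the same endpoints and with $|d\beta/d\alpha|\le s$ remain in the square. In the variables $(\tau,\xi)$, these competitors are exactly the $M$-Lipschitz arcs.

In a good square, (5.7) shows that the vector

$$
\frac{f+s\sigma v\,\hat e}{1+s\sigma^2\Lambda(\tau,\xi,v)},\qquad|v|\le M,
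$$

lies on the boundary of the new polygon. The least time needed to traverse a competitor is consequently

$$
\eta\int\big(1+s\sigma^2\Lambda(\tau,\xi,\xi')\big)\,d\tau.
$$

So our graph is a minimizer as in Claim 3.1. Its mean slope has magnitude at most $M(1-\delta/2)$, which is at most $M-\kappa S-3$ for large $M$. Hence, on a subinterval, $\zeta=\xi-c\tau$ equals a constant $z$. Here $c=j+\frac12$ with $j$ even, and $W'(z)=0<W''(z)$.

On this subinterval, $\theta^j(\dot x)=1$. Throughout the square,

$$
\theta^j=\eta\,d\tau+\eta s\sigma^2\Big[\big(-\tfrac12j(j+1)-\tfrac1{16}\cos\zeta\big)\,d\tau+(c-\kappa\tau)\,d\xi\Big],
$$

and so $d\theta^j=\eta s\sigma^2W'(\zeta)\,d\xi\wedge d\tau$. Finally, $f^j\zeta<0<f^{j+1}\zeta$. Since $z$ is a simple zero of $W'$, the subarc is a sliding arc. $\square$

**LEMMA 5.4.** *Let $\mathcal P$ be polygonal and $\ell,\epsilon>0$. There are a polygonal $\epsilon$-refinement $\mathcal P'$ and a number $\epsilon'>0$ such that no $\epsilon'$-refinement of $\mathcal P'$ has an ordinary geodesic of duration $\ell$.*

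*Proof.* After a small perturbation, we may assume that $\mathcal P$ has the property in Lemma 5.2. Let $\mathcal P_k$ be given by Lemma 5.3 with $\delta=1/k$. We claim that, for large $k$, every geodesic of $\mathcal P_k$ of duration $\ell$ has a sliding arc.

Otherwise there are, along a subsequence, geodesics $x_k$ without sliding arcs. By periodicity we may apply Lemma 5.1(a), obtaining a limit $(x,p)$. By Lemma 5.1(b), $x$ has no sliding arc. The finitely many sets

$$
\{t:\ p(t)\text{ is a positive multiple of }\theta_i(x(t))\}
$$

are closed and disjoint, and by Lemma 5.2 none is all of $[0,\ell]$. By connectedness they do not cover $[0,\ell]$. At some time, therefore, $|p\cdot e_i|<p\cdot f_i$ for some $i$. For large $k$, the pair $(x_k,p_k)$ then satisfies (5.5), with $\delta=1/k$, on an interval of length $1/k$. This contradicts Lemma 5.3 and proves the claim.

Take $\mathcal P'=\mathcal P_k$ with $k$ large. If no $\epsilon'$ had the required property, there would be ordinary geodesics of duration $\ell$ in arbitrarily fine refinements of $\mathcal P'$. Their limit has a sliding arc by the claim, which contradicts Lemma 5.1(b). $\square$

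*Proof of Theorem 2.1.* Let $\mathcal P_0$ consist of the four constant fields, and take $0<\epsilon_0<\min(\epsilon,\frac14)$. Using Lemma 5.4, choose polygonal systems $\mathcal P_m$ and numbers $0<\epsilon_m\le\epsilon_{m-1}/2$ such that

- $\mathcal P_m$ is an $(\epsilon_{m-1}/2)$-refinement of $\mathcal P_{m-1}$;
- no $\epsilon_m$-refinement of $\mathcal P_m$ has an ordinary geodesic of duration $1/m$;
- fields uniformly within $\epsilon_m$ of two consecutive vertices of $\mathcal P_m$ are independent.

The finite sets $\mathcal P_m$ form a Cauchy sequence for the Hausdorff distance in the Banach space $C^{1,\omega}$. Let $\mathcal F$ be their compact limit.

Since $\sum_{k\ge m}\epsilon_k/2\le\epsilon_m$, the set $\mathcal F$ satisfies (R1) relative to $\mathcal P_m$ with constant $\epsilon_m$. Starting from an edge of $\mathcal P_m$ and applying (R2) repeatedly, we obtain edges which converge in $C^2$. The limit fields belong to $\mathcal F$, lie within $\epsilon_m$ of the initial ones, and are independent. The inequalities $\theta(f)\le1$ pass to the limit, so these fields form an edge of $\mathcal F$.

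Thus $\mathcal F$ is an $\epsilon_m$-refinement of $\mathcal P_m$ for every $m$. The case $m=0$ gives (i) and (H2). An ordinary geodesic would have a subarc of duration $1/m$ for large $m$, which is impossible. $\square$

*Proof of Theorem 2.2.* A relaxed trajectory whose velocity is interior to $\operatorname{co}F(x)$ on an interval has no costate, by the maximum condition. It is therefore normal for every $C$ containing its endpoint pair. The normality criterion, with $C$ a single point, shows that it is a uniform limit of ordinary trajectories with the same endpoints.

If $T^*(x_0,x_1)<T$, apply this observation to a relaxed trajectory that arrives early and waits. This gives $\{T^*<T\}\subset\mathcal R_T$, and Theorem 2.1(ii) gives the reverse inclusion. Waiting also shows that the relaxed reachable set is $\{T^*\le T\}$. This proves (a).

Now let $x$ be ordinary and $0<\eta\le T$. Since $x|_{[0,\eta]}$ is not a geodesic, some relaxed trajectory goes from $x(0)$ to $x(\eta)$ in time $\eta-2\gamma$, with $\gamma>0$. Take any $y_0$ and $y_1$ within $\gamma/4$ of $x(0)$ and $x(T)$, respectively. Move straight from $y_0$ to $x(0)$ in time $\gamma$, take the shortcut, follow the rest of $x$, and move straight to $y_1$ in time $\gamma$.

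The resulting relaxed trajectory has duration $T$ and is uniformly within $O(\eta)$ of $x$. By (H2), its velocity is interior on the first segment. Choosing $(y_0,y_1)=(x(0),x(T))$ shows that every feasible ordinary trajectory is a limit of normal feasible relaxed trajectories. Together with the normality criterion, this proves (b).

Letting $(y_0,y_1)$ vary, we see that the ordinary trajectories in any uniform neighborhood of $x$ realize all endpoint pairs near $(x(0),x(T))$. This proves (c). $\square$

*Proof of Corollary 2.3.* With $F$ as in Theorem 2.1, define

$$
\sqrt{L(x,v)}=\min_{r\ge0}\{r+3\operatorname{dist}(v,rF(x))\}.
$$

The minimum is at most $3|v|$, so we may restrict it to $r\le3|v|$. Hence $L$ is locally Lipschitz.

Let $\|v\|_x$ be the gauge of $\operatorname{co}F(x)$. By (H2), $\|v\|_x\le r+2\operatorname{dist}(v,rF(x))$. Thus $\sqrt L\ge\|v\|_x$, with equality only if $v\in\|v\|_xF(x)$. Since $F$ is bounded, this also gives the quadratic lower bound.

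Put $t_*=T^*(x_0,x_1)>0$. Reparametrization shows that every arc from $x_0$ to $x_1$ has $\int\|\dot x\|_x\,dt\ge t_*$. Its action is therefore at least $t_*^2/T$. By Theorem 2.2(a), the two points are joined by ordinary trajectories of every duration greater than $t_*$. Rescaling these to $[0,T]$ shows that the infimum equals $t_*^2/T$.

A minimizer would satisfy $\sqrt L=\|\dot x\|_x=t_*/T$ a.e. Rescaled to $[0,t_*]$, it would be an ordinary geodesic. $\square$

*Proof of Theorem 4.2.* Apply Lemma 5.4 to $\mathcal P_0$ with $\epsilon$ small. Approximate the fields of $\mathcal P'$ in $C^2$ by trigonometric polynomials, closely enough to obtain an $\epsilon'$-refinement satisfying (H2). It has no ordinary geodesic of duration $T\ge\ell$. The proof of Theorem 2.2(a) now applies. The shortcut construction with $\eta=T$ gives $\inf(N)\le\inf(P)$, and (1.2) gives equality. $\square$

*Proof of Theorem 4.1.* By enlarging $K_0$, we may assume that $T$ is small in terms of $n,K,R$. Constants denoted $K_1$ depend only on these three quantities.

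Every relaxed trajectory is generated by a relaxed control $\mu$, that is, a measurable family of probability measures on $\mathcal F$. By Gronwall's inequality, the flow of $\mu$ from time $s$ to time $t$ satisfies $\|\Phi_\mu^{s,t}-\mathrm{id}\|_{C^{1,1}}\le K_1T$.

Choose a smooth compactly supported map $Q$ with $Q(q)=q$ for $|q|\le R+1$. For $z=(x,q)$, put

$$
w_\mu(z)=Q(q)\cdot(\Phi_\mu^{0,T}(x)-x),\qquad w=\max_\mu w_\mu.
$$

Then $\|w_\mu\|_{C^{1,1}}\le K_1T$. For $z\in RB$, the maximizing controls are the optimal controls of (4.1) with $x_0=x$.

*Step 1: a large contact set.* Fix $\epsilon=\frac1{32}$, and assume $K_1T\le\epsilon$. Let $\Gamma$ be the set of $z\in\mathbb R^{2n}$ for which some vector $\zeta(z)$ satisfies

$$
w(z+u)\le w(z)+\zeta(z)\cdot u+\tfrac\epsilon2|u|^2\qquad\text{for all }u.\tag{5.10}
$$

If $\mu$ is maximizing at $z\in\Gamma$, then $\zeta(z)=\nabla w_\mu(z)$. So $\zeta(z)$ is unique, $|\zeta(z)|\le K_1T$, and $\Gamma$ is closed.

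The map $Y(z)=z-\zeta(z)/\epsilon$ takes $\Gamma$ onto $\mathbb R^{2n}$: a preimage of $y$ is obtained by maximizing $w(z)-\frac\epsilon2|z-y|^2$. Put $\varphi(z)=\frac12|z|^2-w(z)/\epsilon$ and $A=1+K_1T/\epsilon$. For $z\in\Gamma$,

$$
0\le\varphi(z+u)-\varphi(z)-Y(z)\cdot u\le\tfrac A2|u|^2.
$$

Given $z,z'\in\Gamma$, compare the lower bound based at $z$ with the upper bound based at $z'$, at the point $z'+(Y(z)-Y(z'))/A$. Adding the symmetric inequality gives

$$
|Y(z)-Y(z')|^2\le A\,(Y(z)-Y(z'))\cdot(z-z').
$$

So $Y$ is $A$-Lipschitz. Since $Y(\Gamma\cap RB)\supset(R-K_1T/\epsilon)B$, the measure of $RB\setminus\Gamma$ is at most $K_0T$.

*Step 2: optimal arcs from the contact set stay apart.* Fix $z=(x,q)$ and $z'$ in $\Gamma\cap RB$, with optimal controls $\mu$ and $\mu'$. For any control $\nu$, write $\Delta_\nu=w(z)-w_\nu(z)$. By (5.10),

$$
0\le\Delta_\nu+(\nabla w_\mu(z)-\nabla w_\nu(z))\cdot u+\epsilon|u|^2\qquad\text{for all }u.
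$$

Hence

$$
|\nabla w_\nu(z)-\nabla w_\mu(z)|^2\le4\epsilon\Delta_\nu.\tag{5.11}
$$

Using (5.10) at $z'$, we also obtain $\Delta_{\mu'}\le\epsilon|z-z'|^2$.

Fix $t\in[0,T]$ and set

$$
y=\Phi_\mu^{0,t}(x),\qquad a=\Phi_{\mu'}^{0,t}(x)-y,\qquad\beta=q\cdot(\Phi_{\mu'}^{t,T}-\Phi_\mu^{t,T}),\qquad b=\nabla\beta(y).
$$

Let $\nu$ use $\mu'$ before time $t$ and $\mu$ afterward. Let $\nu'$ use them in the opposite order. For small $T$,

$$
\Delta_\nu+\Delta_{\nu'}-\Delta_{\mu'}=\beta(y+a)-\beta(y)\le|a||b|+K_1T|a|^2\le|a|^2+|b|^2.
$$

At the point $z$,

$$
\nabla_q(w_\nu-w_\mu)=\Phi_\mu^{t,T}(y+a)-\Phi_\mu^{t,T}(y),\qquad\nabla_x(w_{\nu'}-w_\mu)=D\Phi_\mu^{0,t}(x)^{\mathsf T}b.
$$

These vectors have lengths at least $|a|/2$ and $|b|/2$. Applying (5.11) to $\nu$ and $\nu'$ gives

$$
\tfrac14(|a|^2+|b|^2)\le4\epsilon\big(\epsilon|z-z'|^2+|a|^2+|b|^2\big),
$$

and therefore

$$
|a|^2+|b|^2\le\tfrac1{32}|z-z'|^2.\tag{5.12}
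$$

The state and adjoint variable at time $t$ are given by

$$
Z_\mu^t(x,q)=\big(\Phi_\mu^{0,t}(x),\ D\Phi_\mu^{t,T}(\Phi_\mu^{0,t}(x))^{\mathsf T}q\big).
$$

The map $Z_{\mu'}^t-\mathrm{id}$ is $K_1T$-Lipschitz on $RB$. Also, $Z_{\mu'}^t(z)-Z_\mu^t(z)$ differs from $(a,b)$ by at most $K_1T|a|$. For small $T$, (5.12) yields

$$
\tfrac12|z-z'|\le|Z_{\mu'}^t(z')-Z_\mu^t(z)|\le\tfrac32|z-z'|.\tag{5.13}
$$

Taking $z'=z$ shows that the optimal trajectory and its adjoint arc do not depend on the choice of optimal control. Denote them by $Z^t(z)=(x_z(t),p_z(t))$. This map is continuous in $(t,z)$, and bi-Lipschitz in $z\in\Gamma\cap RB$.

*Step 3: conclusion.* Let $\Sigma$ be the Borel set of points $(x,p)$ at which the convex function $H(x,\cdot)$ is not differentiable. It has measure zero. By (5.13), so does its preimage under each $Z^t$. By Fubini's theorem, for a.e. $z\in\Gamma\cap RB$ we have $Z^t(z)\notin\Sigma$ for a.e. $t$.

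The maximum principle for (4.1) says that $\dot x_z(t)$ maximizes $p_z(t)\cdot v$ over $\operatorname{co}F(x_z(t))$ for a.e. $t$. Off $\Sigma$ the maximizer is unique, and so belongs to $F(x_z(t))$. Thus $x_z$ is ordinary for a.e. $z\in\Gamma\cap RB$, which proves the first assertion.

For small $T$, choose such a point $z=(x_0,q)$ with $q\ne0$. The pair $(x_0,x_z(T))$ belongs to $\mathcal R_T$ but not to its interior. Let $C$ consist of this pair. The only feasible relaxed trajectory is then $x_z$, which has the costate $p_z$. Hence $\inf(P)<\inf(N)=+\infty$. $\square$
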